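# A Minimax Theory for Stochastic Convex Optimization under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic convex optimization can be solved to accuracy $\epsilon$ from $O(\epsilon^{-2})$ independent samples in any dimension, and this guarantee extends to data that mix quickly in total variation. We determine what replaces it under strong ($\alpha$-) mixing, a weaker condition satisfied by every stationary Markov chain with an absolute spectral gap. If $\alpha(k)\le e^{-k/\tau}$, the sample complexity for convex, 1-Lipschitz, $H$-smooth losses on the unit ball of $\mathbb R^d$ is, up to absolute constants,

$$\tau\left(\frac1{\epsilon^2}+\min\left\{\frac{\sqrt d}{\epsilon},\ \frac H{\epsilon^3},\ \frac1{\epsilon^4}\right\}\right),$$

where $H=\infty$ is the nonsmooth case. The lower bound applies to all learners and already holds for reversible chains started in stationarity. In particular, the optimal dimension-free rate is $n^{-1/4}$, and no faster positive bound on the mixing coefficients improves it. The term $\sqrt d/\epsilon$ is attained by a learner that adds Gaussian noise to its iterates. Regularized empirical risk minimization is polynomially suboptimal.

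## 1 Introduction

Stochastic convex optimization is the standard model of learning with a convex loss. Given observations $Z_1,\dots,Z_n$ with common law $P$, the learner seeks a point whose risk $F(w)=\mathbb E_{Z\sim P}f(w,Z)$ is within $\epsilon$ of the minimum. For independent observations, $\Theta(\epsilon^{-2})$ samples are necessary and sufficient, whatever the dimension and the smoothness of the loss [21, 22].

For dependent observations, the answer depends on how dependence is measured. Total variation conditions require the past and the distant future to look independent to every joint test. Strong mixing requires this only for pairs consisting of one past event and one future event. For Markov chains, the corresponding distinction is between the mixing time and the inverse spectral gap. The inverse gap controls the variance of stationary averages, and it can stay bounded while the mixing time diverges. To our knowledge, the sample complexity of convex learning under these weaker conditions was not known.

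Earlier guarantees are of two kinds. Those based on total variation are dimension-free and essentially match the independent rate, but they pay for the mixing time [1, 12, 13]. Those valid under strong mixing pay in the dimension or in the rate. Bernstein inequalities and covering arguments [19, 23] give roughly $d/\epsilon^2$ samples, while the Hilbert space argument of Steinwart et al. [24] leads to $\epsilon^{-4}$. We are not aware of a previous lower bound of larger order than $\epsilon^{-2}$ for a fixed geometric mixing rate.

We close this gap in every dimension. The upper bound rests on a decoupling property of Gaussian noise. A statistic of the past can be far from independent of the future even when the mixing coefficient is tiny. If the statistic is concentrated in Euclidean norm, adding noise makes the two nearly independent in total variation. A learner can therefore refine its estimate over several phases and treat the data of each phase as fresh.

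The lower bound shows that the cost of this noise is unavoidable. An accurate learner must correlate with the fluctuations of its own sample. We construct losses, indexed by the vertices of an expander, that penalize correlation with the fluctuations at distant vertices. A short walk never sees the penalty attached to its own trajectory, although at least half of the population imposes it.

The paper makes three contributions. (1) We determine the sample complexity under geometric strong mixing up to absolute constants, jointly in the accuracy, dimension, smoothness and mixing rate (Theorem 3.4). (2) We show that the dimension-free sample complexity is of order $\epsilon^{-4}$, or $\epsilon^{-3}$ for smooth losses, under every positive summable mixing rate (Proposition 4.5). (3) We show that regularized empirical risk minimization can have error of order $n^{-1/4}$ in a dimension where $n^{-1/2}$ is achievable (Proposition 4.6).

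## 2 Background

**Stochastic convex optimization.** Let $\mathcal W$ be the closed Euclidean unit ball of $\mathbb R^d$. A *loss* is a function $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ that is measurable in $z$, convex and 1-Lipschitz in $w$, and normalized by $f(0,z)=0$. It is *$H$-smooth* if $\nabla f(\cdot,z)$ is $H$-Lipschitz for every $z$. The value $H=\infty$ imposes no condition. A point $w\in\mathcal W$ is *$\epsilon$-optimal* if

$$F(w)\le F^*+\epsilon,\qquad F^*=\min_{\mathcal W}F.$$

A learner maps $Z_1,\dots,Z_n$ to a point of $\mathcal W$. It may be randomized, and it knows the loss and the problem parameters, but not the law of the data.

**Strong mixing.** For random elements $X,Y$ and a sequence $(Z_t)$, write

$$\alpha(X,Y)=\sup_{A,B}\big|\mathbb P(X\in A,Y\in B)-\mathbb P(X\in A)\mathbb P(Y\in B)\big|,\qquad \alpha(k)=\sup_t\alpha\big((Z_s)_{s\le t},(Z_s)_{s\ge t+k}\big).$$

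We call the sequence *$\tau$-mixing* if it is strictly stationary and $\alpha(k)\le e^{-k/\tau}$ for all $k\ge1$.

For a stationary Markov chain, let $T$ be the transition operator restricted to mean-zero functions in $L^2(P)$. The Markov property gives $\alpha(k)\le\|T^k\|$. A chain whose absolute spectral gap $1-\|T\|$ is at least $1/\tau$ is therefore $\tau$-mixing.

**Learning from dependent data.** Under $\beta$-mixing, separated blocks can be coupled with independent ones [25]. Stability bounds and online-to-batch conversions extend to that setting [1, 20]. Duchi et al. [13] obtain the rate $\sqrt{t_{\rm mix}/n}$ for convex optimization, with a matching lower bound in terms of the mixing time $t_{\rm mix}$. Later work makes this adaptive [12] and accelerates it [7]. A spectral gap bounds $t_{\rm mix}$ only up to a factor that grows with the state space, so these results do not determine the sample complexity studied here.

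**Privacy and memorization.** Our algorithm adapts the noisy localization scheme of Feldman et al. [15] for differentially private optimization, where the sample complexity at constant privacy is also about $\epsilon^{-2}+\sqrt d/\epsilon$ [4]. The comparison of successive population proximal points follows Davis et al. [10]. Privacy alone does not guarantee generalization for correlated data [17], and our analysis does not use it. We calibrate the noise to a concentration radius, an idea that appears in [5].

The lower bound uses the fingerprinting principle that accuracy forces correlation with the sample [9], which was applied to convex learning in [3, 18]. Convex penalties built from exponentially many nearly orthogonal directions are due to Feldman [14].

## 3 Noisy Proximal Learner

We first define the quantity to be determined and the estimator used in each phase.

**Definition 3.1 (Sample Complexity).** Let $n^*(\epsilon,d,H,\tau)$ be the least $n$ with the following property. For every $H$-smooth loss on $\mathbb R^d$ there is a learner that, given $n$ observations of any $\tau$-mixing sequence, returns an $\epsilon$-optimal point with probability at least $3/4$.

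**Definition 3.2 (Proximal Points).** For a center $c\in\mathbb R^d$, a weight $\lambda>0$ and a finite set of indices $B$, let

$$p_\lambda(c)=\operatorname*{argmin}_{w\in\mathcal W}\Big\{F(w)+\frac\lambda2\|w-c\|^2\Big\},\qquad \hat p_{\lambda,B}(c)=\operatorname*{argmin}_{w\in\mathcal W}\Big\{\frac1{|B|}\sum_{t\in B}f(w,Z_t)+\frac\lambda2\|w-c\|^2\Big\}.$$

The point $\hat p_{\lambda,B}(0)$ is the regularized empirical risk minimizer. Algorithm 1 computes $O(\log(1/\epsilon))$ empirical proximal points with increasing weights. After each one, it adds noise and skips a stretch of data. We have not optimized the constants.

> **Algorithm 1: Noisy Proximal Learner**
>
> **Require:** accuracy $\epsilon$, dimension $d$, mixing parameter $\tau$
>
> 1. Set $m=2^{21}(\epsilon^{-2}+\sqrt d/\epsilon)$, $L=\lceil\log_2(1/\epsilon)\rceil$ and $c_0=0$.
> 2. For $i=1,\dots,L$:
>    - Set $m_i=2^{-i}m$, $\lambda_i=32^{i-1}\epsilon$, $\delta_i=2^{-i-4}$ and $\sigma_i^2=34/(\lambda_i^2m_i^2\delta_i)$.
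>    - Let $B_i$ be the next $\lceil\tau m_i\rceil$ indices, and discard the following $\lceil\tau m_i\rceil$.
>    - Set $c_i=\hat p_{\lambda_i,B_i}(c_{i-1})+\sigma_i\zeta_i$, with an independent $\zeta_i\sim\mathcal N(0,I_d)$.
>
> **Ensure:** the projection of $c_L$ onto $\mathcal W$

**Proposition 3.3 (Proximal Stability).** *Let $(Z_t)$ be stationary with $\Lambda=1+16\sum_{k\ge1}\alpha(k)<\infty$. For fixed $c$, $\lambda$ and $B$,*

$$\mathbb E\|\hat p_{\lambda,B}(c)-p_\lambda(c)\|^2\le\frac{\Lambda}{\lambda^2|B|}.\tag{1}$$

*Moreover, $\hat p_{\epsilon,B}(0)$ is $\epsilon$-optimal with probability at least $3/4$ whenever*

$$|B|\ge16\Lambda\min\{\epsilon^{-4},\ \epsilon^{-2}+H\epsilon^{-3}\}.\tag{2}$$

The proof, in Appendix A.1, is essentially the argument of [24] for a general convex loss. The restriction to a fixed center matters, because a center computed from earlier data cannot be substituted into (1).

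**Theorem 3.4 (Minimax Sample Complexity).** *For all $0<\epsilon\le1/32$, $d\ge1$, $H\in(0,\infty]$ and $\tau\ge2$,*

$$n^*(\epsilon,d,H,\tau)\ \asymp\ \tau\left(\frac1{\epsilon^2}+\min\left\{\frac{\sqrt d}{\epsilon},\ \frac H{\epsilon^3},\ \frac1{\epsilon^4}\right\}\right),\tag{3}$$

*with absolute implied constants. The upper bound is attained by Algorithm 1 or by $\hat p_{\epsilon,B}(0)$, according to which term gives the minimum. The lower bound holds even if the data are known to form a stationary reversible Markov chain with finitely many states and absolute spectral gap at least $1/\tau$.*

**Remark.** For nonsmooth losses there are three regimes.

| Dimension | Sample complexity |
|---|---|
| $d\le\epsilon^{-2}$ | $\tau/\epsilon^2$ |
| $\epsilon^{-2}\le d\le\epsilon^{-6}$ | $\tau\sqrt d/\epsilon$ |
| $d\ge\epsilon^{-6}$ | $\tau/\epsilon^4$ |

Thus the inverse gap can replace the mixing time in the rate $\sqrt{t_{\rm mix}/n}$ exactly when $d=O(n/\tau)$. Smoothness also changes the dimension-free sample complexity, which it does not do for independent data. Appendix B proves the theorem from the results of the next section.

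## 4 Decoupling and Memorization

### 4.1 Gaussian Decoupling

The following result allows (1) to be used at the random centers of Algorithm 1.

**Proposition 4.1 (Gaussian Decoupling).** *Let $X\in\mathbb R^d$ and $S$ be random elements, and suppose that $\mathbb P(\|X-x_0\|>r)\le\delta$ for a fixed $x_0$. Let $Y=X+\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $(X,S)$. Then*

$$d_{\rm TV}\big(\mathrm{Law}(Y,S),\ \mathrm{Law}(Y)\otimes\mathrm{Law}(S)\big)\le\delta+\sqrt{\alpha(X,S)\,e^{r^2/\sigma^2}}.$$

See Appendix A.2 for the proof. Bradley [8] gives a comparison of this kind when one variable takes finitely many values. Here $e^{r^2/\sigma^2}$ plays the role of the number of values, and the dimension does not appear.

A gap of length $\tau m$ gives $\alpha\le e^{-m}$, so it suffices to take $\sigma$ of order $r/\sqrt m$. By (1), $r$ is of order $1/(\lambda\sqrt m)$. The added noise then has norm of order $\sqrt d/(\lambda m)$, which produces the term $\sqrt d/\epsilon$ in (3).

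### 4.2 Memorization Penalty

The lower bound needs a process whose trajectory stays in a small part of its state space.

**Definition 4.2 (Confined Process).** Let $\mathcal J$ be a family of nonempty subsets of a finite set $V$. Two elements of $V$, possibly equal, are *linked* if some member of $\mathcal J$ contains both. A stationary sequence $(U_t)$ with uniform marginal on $V$ is *$(n,m,M)$-confined* if $4m\le|V|\le M$ and there is a family $\mathcal J$ such that:

1. $\mathcal J$ has at most $M$ members, each of size at most $m$.
2. $\{U_1,\dots,U_n\}\in\mathcal J$ with probability at least $0.9$.
3. For every $J\in\mathcal J$, at most half of the elements of $V$ are linked to an element of $J$.

**Proposition 4.3 (Memorization Penalty).** *Let $(U_t)$ be $(n,m,M)$-confined and $0<\epsilon\le1/32$. Suppose that*

$$\epsilon^{-2}\le m\le2^{-26}\min\{\epsilon^{-4},H\epsilon^{-3}\},\qquad d\ge2^{17}\epsilon^2m\log(100M).\tag{4}$$

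*There is an $H$-smooth loss on $\mathbb R^d$ with the following property. For every learner there is an injective map $v\mapsto z_v$ such that, given $z_{U_1},\dots,z_{U_n}$, the learner returns an $\epsilon$-optimal point with probability at most $1/4$.*

Appendix A.3 gives the construction. Each vertex carries a weak common signal and its own noise vector. Its loss rewards correlation with their sum, and penalizes correlation with the total noise of any set in $\mathcal J$ to which the vertex is not linked. The observed penalties reveal nothing about the signal or the noise in the sample, so the learner cannot separate the two.

**Proposition 4.4 (Expander Walks).** *There is an absolute constant $D\ge2$ with the following property. For every integer $m\ge1$ and every $\tau\ge2$, some stationary reversible chain with absolute spectral gap at least $1/\tau$ is $(n,m,4D^{3m})$-confined for all $n\le\max\{m,\tau m/20\}$.*

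*Proof.* For an absolute $D$ and every $k$, there is a $D$-regular multigraph on $k^2$ vertices whose random walk has all nontrivial eigenvalues in $[-1/2,1/2]$. A fixed power of the Margulis–Gabber–Galil graph has this property [16, Section 8]. Take $k=2D^m$. Let the chain make a random walk step with probability $2/\tau$ and otherwise stay in place. Then $\|T\|\le1-1/\tau$.

Let $\mathcal J$ consist of the vertex sets of walks with fewer than $m$ steps. We have $|V|=4D^{2m}\ge4m$ and $|\mathcal J|\le|V|D^m$. At most $mD^m\le|V|/2$ vertices are linked to a given member of $\mathcal J$.

If $n\le m$, the second condition holds surely. If $n\le\tau m/20$, the expected number of steps is at most $m/10$, and Markov's inequality gives the second condition. ∎

### 4.3 Further Consequences

The dimension-free rates persist when the mixing coefficients decay faster than geometrically.

**Proposition 4.5 (Arbitrary Mixing Rates).** *Let $\bar\alpha_1,\bar\alpha_2,\dots$ be positive and summable. In Definition 3.1, replace $\tau$-mixing by stationarity and $\alpha(k)\le\bar\alpha_k$, and take the supremum over $d$. As $\epsilon\to0$, the resulting sample complexity is $\Theta(\epsilon^{-4})$ for $H=\infty$ and $\Theta(\epsilon^{-3})$ for $H=1$. The lower constants are absolute, and the upper constants depend only on $\sum_k\bar\alpha_k$.*

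This is proved in Appendix A.4. Positivity is necessary. If $\bar\alpha_k=0$, keeping every $k$-th observation gives an independent sample, and $O(k/\epsilon^2)$ observations suffice.

By Theorem 3.4, Algorithm 1 has error $O(n^{-1/2})$ when $\tau=2$ and $d=O(n)$. Regularization alone does not achieve this, however its weight is tuned.

**Proposition 4.6 (Suboptimality of Regularization).** *For every sufficiently large $n$, there are a loss in dimension $O(n)$ and a stationary reversible chain with absolute spectral gap at least $1/2$ such that, with probability at least $3/4$,*

$$F\big(\hat p_{\lambda,\{1,\dots,n\}}(0)\big)-F^*>2^{-7}n^{-1/4}\qquad\text{for all }\lambda>0.$$

The proof is given in Appendix A.5.

## 5 Conclusion

We determined the sample complexity of stochastic convex optimization under geometric strong mixing, and for stationary Markov chains with a given spectral gap. The independent rate survives until the dimension reaches the effective sample size $n/\tau$. Beyond that point, the optimal error for nonsmooth losses grows like $\sqrt d$ and then saturates at $(\tau/n)^{1/4}$. Our bounds are for constant confidence. The sharp dependence on the confidence level remains open, as does the dependence on the dimension for non-geometric mixing rates.

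## References

[1] A. Agarwal and J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 2013.

[2] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

[3] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. Roy. Information complexity of stochastic convex optimization. *ICML*, 2024.

[4] R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

[5] R. Bassily and Y. Freund. Typical stability. arXiv preprint, 2016.

[6] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 1973.

[7] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

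[8] R. Bradley. Approximation theorems for strongly mixing random variables. *Michigan Mathematical Journal*, 1983.

[9] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[10] D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.

[11] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, 1982.

[12] R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

[13] J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 2012.

[14] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[15] V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.

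[16] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

[17] A. Kontorovich, M. Sadigurschi and U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022.

[18] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.

[19] F. Merlevède, M. Peligrad and E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, 2009.

[20] M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. *JMLR*, 2010.

[21] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[23] I. Steinwart and A. Christmann. Fast learning from non-i.i.d. observations. *NeurIPS*, 2009.

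[24] I. Steinwart, D. Hush and C. Scovel. Learning from dependent observations. *Journal of Multivariate Analysis*, 2009.

[25] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

## Appendix A: Proofs of the Propositions

### A.1 Proof of Proposition 3.3 (Proximal Stability)

**A covariance inequality.** For random vectors $X,Y$ in the unit ball,

$$|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le8\alpha(X,Y).$$

An inequality of this form is due to Dehling and Philipp [11]. To check the constant, first let $X$ and $Y$ take finitely many values. The matrix with entries $\mathbb P(X=x,Y=y)-\mathbb P(X=x)\mathbb P(Y=y)$ defines a bilinear form bounded by $4\alpha(X,Y)$ on sign vectors. Grothendieck's inequality, whose real constant is less than 2, gives the claim. The general case follows by uniform approximation.

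Expanding the square, every measurable $g:\mathcal Z\to\mathbb R^d$ with $\|g\|\le1$ therefore satisfies

$$\mathbb E\Big\|\frac1{|B|}\sum_{t\in B}g(Z_t)-\mathbb Eg(Z)\Big\|^2\le\frac\Lambda{|B|}.\tag{5}$$

**Distance between the minimizers.** Let $\Phi$ and $\hat\Phi$ be the two objectives in Definition 3.2, with minimizers $p$ and $\hat p$. Put $\Delta=\hat p-p$. Optimality of $p$ gives a deterministic $y\in\partial\Phi(p)$ with $\langle y,w-p\rangle\ge0$ for all $w\in\mathcal W$.

For a finite convex loss with finite expectation, every element of $\partial F(p)$ is the expectation of a measurable selection of $\partial f(p,\cdot)$ [6]. Hence $y=\mathbb Eg(Z)+\lambda(p-c)$ for some $g(z)\in\partial f(p,z)$, and $\|g\|\le1$. Let $e$ be the vector inside the norm in (5), so that $y+e\in\partial\hat\Phi(p)$.

Strong convexity and optimality of $\hat p$ give

$$\hat\Phi(\hat p)\ge\hat\Phi(p)+\langle y+e,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2,\qquad\hat\Phi(p)\ge\hat\Phi(\hat p)+\tfrac\lambda2\|\Delta\|^2.$$

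Adding these inequalities,

$$\lambda\|\Delta\|^2+\langle y,\Delta\rangle\le\|e\|\,\|\Delta\|.\tag{6}$$

Since $\langle y,\Delta\rangle\ge0$, we obtain $\|\Delta\|\le\|e\|/\lambda$. Now (5) gives (1).

**Excess risk.** Take $c=0$ and $\lambda=\epsilon$. Then $F\le\Phi$ and $\Phi(p)\le F^*+\epsilon/2$. With probability at least $3/4$, we have $\|e\|^2\le4\Lambda/|B|$. We work on this event.

The Lipschitz property gives $F(\hat p)\le F^*+\epsilon/2+\|e\|/\epsilon$. This is at most $F^*+\epsilon$ when $|B|\ge16\Lambda\epsilon^{-4}$.

If $H<\infty$, smoothness and (6) give

$$\Phi(\hat p)-\Phi(p)\le\langle y,\Delta\rangle+\frac{H+\epsilon}2\|\Delta\|^2\le\frac{\|e\|^2}\epsilon+\frac{H\|e\|^2}{2\epsilon^2}.$$

This is at most $\epsilon/4$ when $|B|\ge16\Lambda(\epsilon^{-2}+H\epsilon^{-3})$. ∎

### A.2 Proof of Proposition 4.1 (Gaussian Decoupling)

Let $\nu=\mathcal N(x_0,\sigma^2I_d)$, and let $\ell_X(y)$ be the density of $\mathcal N(X,\sigma^2I_d)$ with respect to $\nu$. Then

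$$\int\ell_X\,d\nu=1,\qquad\int\ell_X^2\,d\nu=e^{\|X-x_0\|^2/\sigma^2}.$$

For measurable $\varphi$ with values in $[0,1]$, we have $\mathbb E\varphi(Y,S)=\int\mathbb E[\ell_X(y)\varphi(y,S)]\,\nu(dy)$. Let $E=\{\|X-x_0\|\le r\}$, fix $b>0$, and decompose

$$\ell_X=\mathbf 1_{E^c}\ell_X+(\mathbf 1_E\ell_X-b)_++\min\{\mathbf 1_E\ell_X,b\}.$$

The first term contributes at most $\delta$. Since $(x-b)_+\le x^2/(4b)$, the second contributes at most $e^{r^2/\sigma^2}/(4b)$.

For fixed $y$, the third term is a function of $X$ with values in $[0,b]$. Write it and $\varphi(y,S)$ as integrals of indicators of their level sets. This bounds their covariance by $b\,\alpha(X,S)$. The third term therefore contributes at most

$$b\,\alpha(X,S)+\int\mathbb E[\ell_X(y)]\ \mathbb E[\varphi(y,S)]\,\nu(dy).$$

The last integral is the expectation of $\varphi$ under the product law. Taking the supremum over $\varphi$ bounds the total variation distance by

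$$\delta+\frac{e^{r^2/\sigma^2}}{4b}+b\,\alpha(X,S).$$

The infimum over $b$ is the stated bound. ∎

### A.3 Proof of Proposition 4.3 (Memorization Penalty)

Set

$$\mu=16\epsilon\le\tfrac12,\qquad\eta=\frac1{16\mu\sqrt m}=\frac1{256\,\epsilon\sqrt m}.$$

**The loss.** If $H=\infty$, let $\psi(s)=s$. Otherwise let $\psi(s)=Hs^2/2$ for $s\le1/H$ and $\psi(s)=s-1/(2H)$ for $s>1/H$. In both cases $\psi(s)\ge\frac12\min\{s,Hs^2\}$ for $s>0$. The upper bound on $m$ in (4) gives $\min\{\eta,H\eta^2\}>24\epsilon$, so

$$\psi(\eta)>12\epsilon.\tag{7}$$

An observation is a triple $z=(v,x,K)$. Here $v\in V$, $\|x\|\le3$, and $K$ is an intersection of finitely many halfspaces $\{w:\langle w,\phi\rangle\le\eta\}$, specified by their unit normals. Define

$$f(w,z)=\tfrac14\big[-\langle w,x\rangle+\psi(\operatorname{dist}(w,K))\big].$$

For finite $H$, the penalty $\psi(\operatorname{dist}(w,K))$ equals the Moreau envelope $\min_y\{\operatorname{dist}(y,K)+\frac H2\|w-y\|^2\}$. Thus $f$ is convex, 1-Lipschitz and $H$-smooth, and $f(0,z)=0$.

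**A random instance.** Draw $\theta$ and $(\xi_u)_{u\in V}$ independently from $\mathcal N(0,I_d/d)$, independently of $(U_t)$. For $u\in V$ and $J\in\mathcal J$, put

$$x_u=\mu\theta+\xi_u,\qquad\Xi_J=\sum_{u\in J}\xi_u,\qquad\phi_J=\frac{\Xi_J}{\|\Xi_J\|},\qquad\bar\xi=\frac1{|V|}\sum_{u\in V}\xi_u.$$

Let $\mathcal J_v$ consist of the members of $\mathcal J$ that have no element linked to $v$, and set

$$K_v=\{w:\langle w,\phi_J\rangle\le\eta\text{ for all }J\in\mathcal J_v\}.$$

Finally, let $z_v=(v,\tilde x_v,K_v)$, where $\tilde x_v$ is the projection of $x_v$ onto the ball of radius 3.

**Properties of an accurate point.** Write $w^\circ=\theta/\|\theta\|$. Call the instance *regular* if

$$\tfrac78\le\|\theta\|\le2,\qquad\max_u\|\xi_u\|\le2,\qquad\|\bar\xi\|\le\frac2{\sqrt{|V|}},\qquad\max_{J\in\mathcal J}\langle w^\circ,\phi_J\rangle\le\eta.$$

For a regular instance, $\tilde x_v=x_v$ and $w^\circ\in K_v$ for every $v$. Also $\|\bar\xi\|\le\epsilon$, because $|V|\ge4m\ge4\epsilon^{-2}$. For $w\in\mathcal W$,

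$$4\big(F(w)-F(w^\circ)\big)=\mu\big(\|\theta\|-\langle w,\theta\rangle\big)+\frac1{|V|}\sum_v\psi(\operatorname{dist}(w,K_v))+\langle w^\circ-w,\bar\xi\rangle.$$

The first two terms on the right are nonnegative, and the last is at least $-2\epsilon$. If $w$ is $\epsilon$-optimal, each of the first two terms is therefore at most $6\epsilon$.

The bound on the first term gives $\langle w,\theta\rangle\ge7/8-3/8=1/2$. Suppose next that $\langle w,\phi_J\rangle\ge2\eta$ for some $J\in\mathcal J$. At least half of the vertices $v$ have $J\in\mathcal J_v$, and for these $\operatorname{dist}(w,K_v)\ge\eta$. By (7), the second term would exceed $6\epsilon$. Every $\epsilon$-optimal point of a regular instance thus satisfies

$$\langle w,\theta\rangle\ge\tfrac12\qquad\text{and}\qquad\langle w,\phi_J\rangle<2\eta\quad\text{for all }J\in\mathcal J.\tag{8}$$

**Correlation with the sample.** Condition on a trajectory with $J_0=\{U_1,\dots,U_n\}\in\mathcal J$. Every element of $J_0$ is linked to every $U_t$, so each member of $\mathcal J_{U_t}$ is disjoint from $J_0$. The sample is consequently a function of $(x_u)_{u\in J_0}$ and $(\xi_u)_{u\notin J_0}$.

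Consider $G=\theta-\mu\Xi_{J_0}$. Its cross-covariance with $x_u$ for $u\in J_0$ is $(\mu-\mu)I_d/d=0$. It is also uncorrelated with every $\xi_u$ for $u\notin J_0$. These vectors are jointly Gaussian, so $G$ is independent of the sample and hence of the learner's output $\hat w$. By (4),

$$\mathbb E\langle\hat w,G\rangle^2\le\frac{1+m\mu^2}d\le\frac{257\epsilon^2m}d\le\frac{257}{2^{17}\log100}.$$

Markov's inequality gives $|\langle\hat w,G\rangle|\le1/4$ with probability at least $0.99$.

**Probability of regularity.** We keep the same conditioning. By (4), $d\ge2^{17}\log(100M)$. Each of the following events fails with probability at most $0.01$.

- The vectors $\theta$, $\xi_u$ for $u\in V$, $\sqrt{|V|}\,\bar\xi$ and $\Xi_{J_0}/\sqrt{|J_0|}$ all have norm at most 2. Each has law $\mathcal N(0,I_d/d)$, so Gaussian concentration bounds the failure probability by $(M+3)e^{-d/2}$.
- We have $\|\theta\|\ge7/8$. This follows from Chebyshev's inequality, since $\|\theta\|^2$ has mean 1 and variance $2/d$.
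- We have $\max_J\langle w^\circ,\phi_J\rangle\le\eta$. The vector $w^\circ$ is uniform on the sphere and independent of the $\phi_J$. The spherical cap bound gives failure probability at most $Me^{-d\eta^2/2}\le0.01$.

**Combining.** With probability at least $0.86$, we have $J_0\in\mathcal J$, the instance is regular, $\|\Xi_{J_0}\|\le2\sqrt m$, and $|\langle\hat w,G\rangle|\le1/4$. If $\hat w$ were $\epsilon$-optimal on this event, the first part of (8) would give

$$\langle\hat w,\phi_{J_0}\rangle=\frac{\langle\hat w,\theta\rangle-\langle\hat w,G\rangle}{\mu\|\Xi_{J_0}\|}\ge\frac1{8\mu\sqrt m}=2\eta.$$

This contradicts the second part of (8). The success probability, averaged over the instance, is therefore at most $0.14$. The same bound holds for some fixed instance. ∎

### A.4 Proof of Proposition 4.5 (Arbitrary Mixing Rates)

The upper bounds follow from (2). For the lower bounds, we construct, for each $m$, an $(m,m,M)$-confined process with $\alpha(k)\le\bar\alpha_k$ and $M<\infty$.

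**The chain.** Let $N=4m$, and choose a prime $q$ with $\sqrt{N/q}\le\min_{k<N}\bar\alpha_k$. On $V=\mathbb F_q^N$, define the shift $A(u_1,\dots,u_N)=(0,u_1,\dots,u_{N-1})$ and the chain

$$U_{t+1}=AU_t+b_t(1,s_t,\dots,s_t^{N-1}),$$

where all $b_t,s_t$ are independent and uniform on $\mathbb F_q$. The increment is a standard small-bias distribution, in the style of [2].

**Mixing.** Let $\chi_\omega(u)=\exp(2\pi\mathrm i\langle\omega,u\rangle/q)$. Let $h(\omega)$ be the fraction of $s\in\mathbb F_q$ with $\sum_j\omega_js^{j-1}=0$. Averaging first over $b_t$ shows that the transition operator sends

$$\chi_\omega\longmapsto h(\omega)\chi_{A^\top\omega},\qquad A^\top\omega=(\omega_2,\dots,\omega_N,0).$$

If $\omega\ne0$ and $A^\top\omega=0$, the polynomial is a nonzero constant and $h(\omega)=0$. Each nontrivial character is therefore sent to a multiple, possibly zero, of a nontrivial character. It follows that the uniform law is stationary, and we start the chain from it. Since $A^N=0$, it also follows that $T^N=0$.

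In a nonempty fiber $\{\omega:A^\top\omega=\omega'\}$ with $\omega'\ne0$, only the constant coefficient $\omega_1$ varies. Each $s$ is a root for exactly one value of $\omega_1$, so the values $h(\omega)$ sum to 1 over the fiber. Each is at most $N/q$, so their squares sum to at most $N/q$. Cauchy–Schwarz and Parseval's identity give $\|T\|\le\sqrt{N/q}$.

Thus $\alpha(k)\le\sqrt{N/q}\le\bar\alpha_k$ for $k<N$, and $\alpha(k)=0$ for $k\ge N$.

**Confinement.** Let $\mathcal J$ consist of the vertex sets of all possible trajectories $(U_1,\dots,U_m)$. Each state has at most $q^2$ successors and at most $q^3$ predecessors. Hence $|\mathcal J|\le q^{6m}$, and each state is linked to at most $2\sum_{j<m}q^{3j}\le q^{3m}$ states. At most $mq^{3m}\le|V|/2$ states are linked to a given member of $\mathcal J$. The chain is therefore $(m,m,q^{6m})$-confined.

Take $m=\lfloor2^{-26}\min\{\epsilon^{-4},H\epsilon^{-3}\}\rfloor$. For $H\in\{1,\infty\}$ and small $\epsilon$, this is at least $\epsilon^{-2}$. For $d$ large enough, Proposition 4.3 shows that $m$ observations do not suffice. ∎

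### A.5 Proof of Proposition 4.6 (Suboptimality of Regularization)

Take the chain of Proposition 4.4 with $\tau=2$ and $m=n$. Set $H=\infty$ and $\epsilon=2^{-7}n^{-1/4}$. The conditions on $m$ in (4) hold for large $n$.

Let $d=Cn$ for a large absolute integer $C$. We use the construction of Appendix A.3 in $\mathbb R^{d+1}$, with one change: $\theta$ is the last basis vector, and the $\xi_u$ have law $\mathcal N(0,I_d/d)$ on $\theta^\perp$. Then $\langle\theta,\phi_J\rangle=0$ for all $J$. Since $\log M=O(n)$, the instance is regular with probability at least $0.99$ when $C$ is large. On this event, (8) applies.

**The empirical noise.** Put

$$\hat\xi=\frac1n\sum_{t=1}^n\xi_{U_t},\qquad\kappa^2=\frac1{n^2}\sum_{s,t=1}^n\mathbf 1\{U_s=U_t\}.$$

Taking the trace of a power of the transition matrix gives $\mathbb P(U_s=U_t)\le1/|V|+2^{-|s-t|}$. Hence $\mathbb E\kappa^2\le4/n$. With probability at least $0.8$, both $J_0\in\mathcal J$ and $\kappa^2\le40/n$. Condition on such a trajectory.

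The variable $\langle\hat\xi,\Xi_{J_0}\rangle$ has mean 1 and variance $(\kappa^2|J_0|+1)/d\le41/d$. For $J$ disjoint from $J_0$, the variable $\langle\hat\xi,\phi_J\rangle$ has law $\mathcal N(0,\kappa^2/d)$. It exceeds $\mu\eta=1/(16\sqrt n)$ with probability at most $e^{-d/20480}$. Also $\|\Xi_{J_0}\|\le2\sqrt n$ except with probability $e^{-d/2}$.

For large $C$, Chebyshev's inequality and a union bound give, with conditional probability at least $0.99$,

$$\langle\hat\xi,\phi_{J_0}\rangle\ge\frac1{4\sqrt n}=4\mu\eta,\qquad\langle\hat\xi,\phi_J\rangle\le\mu\eta\quad\text{for all }J\in\mathcal J\text{ disjoint from }J_0.\tag{9}$$

**The minimizer.** Fix any $\lambda>0$. With the penalties omitted, the regularized empirical objective is minimized over $\mathcal W$ at $w=a(\mu\theta+\hat\xi)$ for some $0<a\le1/\mu$. By (9), this point lies in every observed $K_{U_t}$. The penalties vanish there and are nonnegative elsewhere, so $w=\hat p_{\lambda,\{1,\dots,n\}}(0)$.

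If $w$ were $\epsilon$-optimal, the first part of (8) would give $a\mu\ge1/2$. Then (9) would give $\langle w,\phi_{J_0}\rangle\ge2\eta$, contradicting the second part of (8).

The events used do not depend on $\lambda$, and their joint probability is at least $3/4$. Averaging over the instance completes the proof. ∎

## Appendix B: Minimax Analysis

This appendix proves Theorem 3.4. For a $\tau$-mixing sequence, $\Lambda\le1+16\tau\le17\tau$.

### B.1 Upper Bound

In view of (2), it suffices to prove the following lemma.

**Lemma B.1 (Accuracy of Algorithm 1).** *On any $\tau$-mixing sequence, Algorithm 1 uses at most $2^{23}\tau(\epsilon^{-2}+\sqrt d/\epsilon)$ observations and returns an $\epsilon$-optimal point with probability at least $3/4$.*

*Proof.* The number of observations is $2\sum_i\lceil\tau m_i\rceil\le4\tau m$. Define

$$r_i^2=\frac{17}{\lambda_i^2m_i\delta_i},\qquad\text{so that}\qquad\frac{r_i^2}{\sigma_i^2}=\frac{m_i}2.$$

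By (1) and Markov's inequality, every fixed center $c$ satisfies

$$\mathbb P\big(\|\hat p_{\lambda_i,B_i}(c)-p_{\lambda_i}(c)\|>r_i\big)\le\delta_i.\tag{10}$$

Since $2^L\le2/\epsilon$, we have $m_i\ge2^{19+i}$ for $i\le L$. In particular, $e^{-m_i/4}\le\delta_i$.

**Reduction to independent blocks.** Write $S_i=(Z_t)_{t\in B_i}$. Let $S_1',\dots,S_L'$ be mutually independent copies of these blocks, also independent of the data. In experiment $j$, run the algorithm on $S_1',\dots,S_j',S_{j+1},\dots,S_L$. Experiment 0 is the actual algorithm.

In experiments $j-1$ and $j$, the vector $(c_0,\dots,c_{j-1})$ has the same law and is independent of the data. Fix its value, and apply Proposition 4.1 with

$$X=\hat p_{\lambda_j,B_j}(c_{j-1}),\qquad x_0=p_{\lambda_j}(c_{j-1}),\qquad S=(S_{j+1},\dots,S_L).$$

The discarded indices ensure that $\alpha(X,S)\le e^{-m_j}$.

The pair $(c_j,S)$ has the joint law of Proposition 4.1 in experiment $j-1$, and the product law in experiment $j$. In both experiments, the later centers are the same function of this pair and of fresh noise. By (10), the laws of $(c_0,\dots,c_L)$ in the two experiments differ in total variation by at most

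$$\delta_j+e^{-m_j/4}\le2\delta_j.$$

Experiments 0 and $L$ therefore differ by at most $2\sum_j\delta_j\le1/8$.

**Error of each phase.** Consider experiment $L$, and write $p_i=p_{\lambda_i}(c_{i-1})$. Each block is now independent of its center, so (10) applies conditionally. Also $\|\zeta_i\|^2\le d/\delta_i$ except with probability $\delta_i$. Substituting the parameters gives

$$r_i^2=\frac{17\cdot2^{14-8i}}{m\epsilon^2}\le2^{-4-6i},\qquad\frac{\sigma_i^2d}{\delta_i}=\frac{34\cdot2^{18-6i}\,d}{m^2\epsilon^2}\le2^{-4-6i}.$$

With probability at least $1-2\sum_i\delta_i\ge7/8$, it follows that

$$\|c_i-p_i\|\le\tfrac12\,8^{-i}\qquad\text{for all }i\le L.\tag{11}$$

Event (11) is determined by the centers. It therefore has probability at least $3/4$ in the actual algorithm.

**Combining.** Assume (11). Comparing $p_1$ with a minimizer of $F$ gives $F(p_1)\le F^*+\epsilon/2$. Comparing $p_{i+1}$ with the feasible point $p_i$ gives

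$$F(p_{i+1})-F(p_i)\le\frac{\lambda_{i+1}}2\|p_i-c_i\|^2\le\frac{2^{-i}\epsilon}8.$$

Projection onto $\mathcal W$ does not increase the distance to $p_L$. The output is thus within $8^{-L}/2\le\epsilon/8$ of $p_L$, and its excess risk is at most $\epsilon/2+\epsilon/8+\epsilon/8\le\epsilon$. ∎

### B.2 Lower Bound

**The term $\tau/\epsilon^2$.** This is the usual two-point argument, as in [13]. Let $f(w,z)=-zw_1$ for $z\in\{-1,1\}$, and let $P_\pm$ have mean $\pm2\epsilon$. The chain redraws its state from $P_\pm$ with probability $1/\tau$ and otherwise stays in place. It is reversible with absolute spectral gap $1/\tau$.

An $\epsilon$-optimal point has $\pm w_1\ge1/2$. A successful learner therefore forces the two laws of the sample to be at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

Revealing the redraw times bounds this divergence by

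$$(1+n/\tau)\,\mathrm{KL}(P_+\|P_-)\le12\epsilon^2(1+n/\tau).$$

Since $\epsilon\le1/32$, we conclude that

$$n^*\ge\frac{\tau}{25\epsilon^2}.\tag{12}$$

**The remaining term.** Let $Q=\min\{\sqrt d/\epsilon,H\epsilon^{-3},\epsilon^{-4}\}$ and $m=\lfloor cQ\rfloor$, where $c>0$ is a small absolute constant. If $m<\epsilon^{-2}$, then $Q\le2/(c\epsilon^2)$, and (12) already gives the lower bound in (3).

Otherwise, take the chain of Proposition 4.4. Here $M=4D^{3m}$, so $\log(100M)\le C_Dm$ for an absolute constant $C_D$. The conditions in (4) hold once

$$c\le\min\{2^{-26},(2^{17}C_D)^{-1/2}\}.$$

By Proposition 4.3, no learner succeeds with $n\le\tau m/20$ observations. The map $v\mapsto z_v$ is injective, so the observations form a stationary reversible chain with the same spectral gap. Thus

$$n^*>\frac{\tau m}{20}\ge\frac{c\,\tau Q}{40}.$$

Together with (12), this proves the lower bound in (3) and completes the proof of Theorem 3.4. ∎
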